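# The Price of Linear Function Approximation in Distributionally Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear function approximation meets a basic obstacle in distributionally robust reinforcement learning (RL): even when the training environment is a linear MDP with $d$ features, its robust $Q$-function is usually not linear in them. Existing linear methods either redesign the ambiguity set or assume that suitable features exist. This paper determines how many features are needed. For every $(s,a)$-rectangular ambiguity set that depends continuously on the nominal distribution, accuracy $\epsilon$ takes $\Theta(d^k)$ features. Here $k$ is the degree needed to approximate the worst-case expectation by a polynomial in the nominal distribution. For KL balls of radius $\rho$ we show $k=\exp((1+o(1))\rho/4\epsilon)$, and for total variation balls $k=\Theta(1/\epsilon)$. Exact linearity with $o(d^2)$ features forces $d$-rectangularity. A parallel theorem, in terms of threshold degree, holds for linear policies that need not approximate any value. We also show that projected value iteration with any kernel needs $\exp(\tilde\Omega(\sqrt d))$ trajectories on a problem that $O(d\log d)$ trajectories solve exactly.

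## 1 Introduction

Offline RL computes a policy from logged data, and that policy is often deployed in an environment different from the one that produced the data. Robust MDPs (Iyengar, 2005; Nilim & El Ghaoui, 2005) guard against the mismatch by optimizing the worst case over an ambiguity set. The standard set is $(s,a)$-rectangular: each next-state distribution moves independently within a Kullback–Leibler (KL) or total variation (TV) ball.

Large state spaces call for function approximation. In a linear MDP, every nominal Bellman backup is linear in $d$ known features (Jin et al., 2020), but robust backups are not. Tamar et al. (2014) project them back onto the span of the features. Ma et al. (2022) gave a two-feature example in which this projection reverses the order of two actions. They therefore switched to the $d$-rectangular set of Goyal & Grand-Clément (2023), which perturbs $d$ latent factors and preserves linearity. Much of the later theory adopts their model.

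The switch has a cost. A $d$-rectangular set keeps the mixing weights of the factors fixed, and when the factors are deterministic, its KL version contains only the nominal model. Moreover, the example of Ma et al. rules out just one feature map and one projection. A larger or better-chosen feature map might still handle the standard sets. We therefore ask:

*Which ambiguity sets are compatible with linear function approximation, and how many features does each of them require?*

Our contributions are as follows.

1. For every continuous ambiguity rule, we find the exact order in $d$ of the number of features needed to approximate robust $Q$-functions. Tensor powers of the nominal features are optimal among all feature maps. This also classifies the rules that admit exact linear representations.
2. We compute the exponent asymptotically for KL and TV balls. For KL, the number of features is doubly exponential in $1/\epsilon$. We also prove $\exp(\tilde\Omega(\sqrt d))$ sample lower bounds for projected methods.
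3. We characterize the dimension of near-optimal linear policies by a threshold degree, up to a factor of three in the exponent. No polynomial in $d$ of fixed degree suffices for KL or TV balls.
4. We show that a linear surrogate of polynomial dimension for the KL ball must inflate its radius by $\Omega(d/\log^2d)$. We also show that, for generic radii, exact linearity forces an essentially tabular representation in every sufficiently stochastic MDP.

### 1.1 Related Work

**Robust Offline RL:** Following Ma et al. (2022), the $d$-rectangular model was studied by Blanchet et al. (2023), Liu & Xu (2024) and Wang et al. (2024), and its regularized version by Tang et al. (2025). In these works linearity holds by construction. Zhou et al. (2023) introduced ambiguity sets based on several sampled successors and observed that they admit Bellman-complete linear classes. Corollary 4.1 is a converse to these constructions.

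**Function Approximation with Standard Ambiguity Sets:** The guarantees of Tamar et al. (2014), Badrinath & Kalathil (2021), Panaganti et al. (2022) and Mandal et al. (2025) are informative when the function class approximates robust backups well. We study when a linear class can do so. This differs from lower bounds that assume a linear representation and show that it is hard to learn (Weisz et al., 2021).

**Limits of Linear Methods:** Fixed linear spaces approximate ridge functions poorly (Barron, 1993; Yehudai & Shamir, 2019), which already suggests a qualitative obstruction for TV balls. Kamath et al. (2020) relate such dimension bounds to the sample complexity of kernel methods. Our tools come from communication complexity. Lemma D.1 is a large-alphabet form of the pattern matrix method (Sherstov, 2011; see also Razborov, 2003). Theorem 5.1 combines it with the theorem of Forster (2002), as Razborov & Sherstov (2010) do. We add a second-moment step to handle states with nearly tied actions, where no sign is prescribed. To our knowledge, neither characterization was known for robust MDPs.

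## 2 Preliminary

### 2.1 MDP Structure and Notations

We consider episodic MDPs with horizon $H$ and a finite state space at each step. We write $\Delta(Z)$ for the distributions on a finite set $Z$, and $\delta_z$ for a point mass. The empirical distribution of $z\in Z^m$ is $\operatorname{emp}(z)$. Logarithms are natural, and asymptotic notation treats $\rho$ as fixed.

The nominal model is that of Ma et al. (2022).

**Definition 2.1** (Soft State Aggregation)**.** An MDP has $d$ factors if there are features $\phi(s,a)\in\Delta([d])$, distributions $\psi_{h,i}$ and vectors $\theta_h\in[0,1]^d$ with
$$P_h(\cdot\mid s,a)=\sum_{i=1}^d\phi_i(s,a)\psi_{h,i},\qquad r_h(s,a)=\phi(s,a)^\top\theta_h .$$

### 2.2 Distributionally Robust RL

**Definition 2.2** (Ambiguity Rule)**.** A rule specifies a collection of finite next-state spaces $Z$ and, for each $P\in\Delta(Z)$, a nonempty compact convex set $\mathcal U(P)\subseteq\Delta(Z)$. We require that
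$$\sigma(P,V)=\min_{P'\in\mathcal U(P)}\mathbb E_{P'}V$$
be continuous in $P$.

Continuity holds whenever the graph of $\mathcal U$ is closed and convex, since $\sigma(\cdot,V)$ is then convex and lower semicontinuous on a polytope. This covers $f$-divergence and Wasserstein balls. The *KL rule* is $\{P':D_{\rm KL}(P'\Vert P)\le\rho\}$ with $\rho>0$. The *TV rule* is $\{P':\frac12\lVert P'-P\rVert_1\le\rho\}$ with $\rho\in(0,1)$. Both allow every finite $Z$.

Applying a rule at each $(s,a)$ gives the robust Bellman equation
$$Q_h^*(s,a)=r_h(s,a)+\sigma(P_h(\cdot\mid s,a),V^*_{h+1}),\qquad V_h^*(s)=\max_aQ_h^*(s,a).$$
The loss in robust return of a policy $\pi$ is $\operatorname{SubOpt}(\pi)$.

A *$d$-rectangular* set instead lets each factor vary in its own convex set $\mathcal K_i$. Its rows form the Minkowski sums $\sum_i\phi_i(s,a)\mathcal K_i$, so its backups are linear in $\phi$.

### 2.3 Linear Representations

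Fix a finite set of state-action pairs with features $\phi$. A *task* consists of a space $Z$, factors $\psi_i\in\Delta(Z)$, a vector $\theta\in[0,1]^d$ and a function $V:Z\to[0,1]$. Its backup is
$$Q(s,a)=\phi(s,a)^\top\theta+\sigma(\phi(s,a)^\top\psi,V).$$
If $|Z|\le d$, this is $Q_1^*$ for a two-step MDP with $d$ factors. Values in $[0,H]$ are handled by rescaling.

We seek a new feature map $\chi(s,a)\in\mathbb R^D$. It may depend arbitrarily on $\phi$, the rule and the accuracy, but not on the task. The weight vector $w$ may depend on everything, and no norms are bounded.

**Definition 2.3.** $D_{\rm val}(d,\epsilon)$ is the least $D$ such that, for every finite set of pairs and every $\phi$, some $\chi$ has the following property: each task has a $w$ with $\lVert Q-\chi^\top w\rVert_\infty\le\epsilon$.

$D_{\rm pol}(d,\epsilon)$ is defined in the same way for states with two actions. The requirement is that, at every state, every maximizer of $\chi(s,\cdot)^\top w$ has $Q$-value within $\epsilon$ of the best.

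A *linear policy* on two actions gives an action probability at least $1/2$ whenever its score $\chi^\top w$ is at least that of the other action. Examples are softmax policies and greedy policies with uniform tie-breaking.

## 3 Motivating Example

We begin with a fixed, known kernel whose robust $Q$-function is a parity.

**Proposition 3.1.** Consider the TV rule, and let $m\ge1$ and $d=4m^2+2m+4$. There is a three-step kernel with $d$ factors, one initial state, and second-step states $x\in\{0,1\}^m$ with actions $\pm$. It has reward functions indexed by $y\in\{0,1\}^m$ such that, for a constant $C$,
$$Q_2^*(x,\pm)=C\pm\gamma(-1)^{x\cdot y},\qquad\gamma=\frac{\min\{\rho,1-\rho\}}{4(m+1)^2}.$$
For any feature map of dimension $D$ and all but at most $D^2$ vectors $y$, every linear policy has $\operatorname{SubOpt}\ge\rho\gamma$.

As in the bandit example of Ma et al., each action mixes two fixed value distributions. Here the mixing weight is linear in $x\cdot y$. The robust value is convex and piecewise linear in that weight. We interleave the kinks of the two actions, so that the better action alternates. See Appendix A for details.

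The nominal problem needs $d$ features, whereas suboptimality $o(1/d)$ in the robust problem needs $2^{\Omega(\sqrt d)}$. A single wrong decision matters, because the adversary can steer the agent to the state where it is made.

## 4 Linear Function Approximation

### 4.1 Ambiguity Set Structure

The relevant property of a rule is how close its worst-case expectation is to a polynomial in the nominal distribution.

**Definition 4.1** (Approximate Degree)**.** Let
$$E_k=\sup_{Z,\;V:Z\to[0,1]}\ \min_{\deg q\le k}\ \max_{P\in\Delta(Z)}|\sigma(P,V)-q(P)|,$$
and let $k(\epsilon)=\inf\{k\ge1:E_k\le\epsilon\}$.

**Theorem 4.1.** Fix any rule and any $\epsilon\in[0,1/2)$. If $k=k(\epsilon)$ is finite, there is $c>0$ such that for all sufficiently large $d$,
$$c\,d^{k}\le D_{\rm val}(d,\epsilon)\le\binom{d+k-1}{k}.$$
The upper bound is achieved by the monomials of degree $k$ in $\phi$. If $k(\epsilon)=\infty$, then $D_{\rm val}(d,\epsilon)$ grows faster than every polynomial in $d$.

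Thus no task-independent design of features improves on polynomial features by more than a constant factor in dimension. The case $\epsilon=0$ gives a classification.

**Corollary 4.1.**

1. $D_{\rm val}(d,0)$ is polynomially bounded if and only if the functions $\sigma(\cdot,V)$ are polynomials of uniformly bounded degree.
2. $D_{\rm val}(d,0)=o(d^2)$ if and only if the rule is $d$-rectangular for every factorization, that is, $\mathcal U(\sum_i\phi_i\psi_i)=\sum_i\phi_i\,\mathcal U(\psi_i)$ for all $\phi$ and $\psi$.

Contamination sets have degree one. The nontrivial two-sample sets of Zhou et al. (2023) have degree two, so they need $\Theta(d^2)$ features. KL, TV and $\chi^2$ balls are not polynomial: for a two-valued $V$, the function $\sigma$ is constant on an interval of nominal probabilities without being constant everywhere.

### 4.2 KL and TV Balls

**Theorem 4.2.** As $k\to\infty$,
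$$E_k^{\rm KL}\sim\frac{\rho}{4\log k},\qquad E_k^{\rm TV}\sim\frac{c_B\sqrt{\rho(1-\rho)}}{2k},$$
where $c_B=0.2801\ldots$ is Bernstein's constant. Hence, as $\epsilon\to0$, the exponents in Theorem 4.1 satisfy
$$\log k_{\rm KL}(\epsilon)\sim\frac{\rho}{4\epsilon},\qquad k_{\rm TV}(\epsilon)\sim\frac{c_B\sqrt{\rho(1-\rho)}}{2\epsilon}.$$

The KL rate is caused by rare events. An event of probability $p$ can cost about $\rho/\log(1/p)$, while a bounded polynomial of degree $k$ cannot resolve probabilities much below $k^{-2}$.

A lifted rectangular model attains this rate up to a constant. Define
$$\mathcal U^{(k)}(P)=\sum_{z\in Z^k}P^{\otimes k}(z)\,\mathcal U(\operatorname{emp}(z)),$$
and let $\sigma^{(k)}$ be its worst-case expectation. For KL, this is the $k$-sample set of Zhou et al. (2023).

**Proposition 4.1.** $\mathcal U^{(k)}$ is $d^k$-rectangular with features $\phi^{\otimes k}$. For the KL rule, $k\ge2$ and $V:Z\to[0,1]$,
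$$0\le\sigma^{(k)}(P,V)-\sigma(P,V)\le\frac{4\rho}{\log k}+k^{-1/4}.$$

### 4.3 Projected Value Iteration

Theorem 4.1 fixes $\epsilon$ and lets $d$ grow. The next bound is non-asymptotic and holds even when the kernel is known.

**Theorem 4.3.** Consider the KL rule. Let $d\ge8$, $H\ge2$ and $\gamma=\min\{1,\rho/\log d\}$. There are a kernel with $d$ factors and a distribution over linear rewards such that every $D$-dimensional function space $L$ satisfies
$$\Pr\Big[\min_{f\in L}\lVert Q_1^*-f\rVert_\infty\le\frac{(H-1)\gamma}{8}\Big]\le\frac{256D}{\gamma^2}\exp\Big(-\frac{\sqrt{\gamma d}}{18}\Big).$$
The trajectories of this MDP satisfy $\lambda_{\min}(\mathbb E[\phi\phi^\top])\ge1/(2d)$ at every step.

Ridge regression on $N$ trajectories, with any kernel and any targets, returns a function in a space of dimension at most $N$. That space is determined by the visited state-action pairs, which here are independent of the rewards. So projected value iteration needs $N=\exp(\Omega(\sqrt{d/\log d}))$ trajectories to reach the stated accuracy with probability $1/2$. In contrast, $O(d\log d)$ trajectories reveal all the rewards with high probability, and so determine $Q^*$ exactly.

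The same reasoning applies to Proposition 3.1 under any fixed behavior policy. It shows that projected methods need $2^{\Omega(\sqrt d)}$ trajectories for suboptimality $o(1/d)$.

The obstruction is linearity itself. By (3) in Appendix D, a maximum over $\lceil1/\epsilon\rceil$ dual variables approximates every KL backup to accuracy $\epsilon$ with $O(d/\epsilon)$ parameters.

## 5 Extensions

### 5.1 Beyond Value Approximation

A linear policy only has to rank the actions, so its scores could be far from the values. To capture this, we record a reward bit together with the next state. Let $Y=\{0,1\}\times Z$. For $R\in\Delta(Y)$ with marginal $R_Z$, define
$$F(R)=R(\text{bit}=1)+\sigma(R_Z,V),\qquad\operatorname{gap}(R,R')=F(R)-F(R').$$

**Definition 5.1** (Threshold Degree)**.** $\tau(\epsilon)$ is the least $t$ with the following property. For every $Z$ and $V:Z\to[0,1]$, some polynomial $q(R,R')$ of degree at most $t$ satisfies $q\cdot\operatorname{gap}>0$ wherever $|\operatorname{gap}|>\epsilon$.

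**Theorem 5.1.** Fix any rule and $0\le\epsilon<\epsilon'<1$. For each positive integer $t\le\tau(\epsilon')$ there is $c>0$ such that for all sufficiently large $d$,
$$D_{\rm pol}(d,\epsilon)\ge c\,d^{t/3}.$$
If $\tau(\epsilon)$ is finite, then $D_{\rm pol}(d,\epsilon)\le\binom{2d+\tau(\epsilon)}{\tau(\epsilon)}$.

**Theorem 5.2.** There are $c,C>0$, depending only on $\rho$, such that for all small $\epsilon$,
$$c\,\epsilon^{-1/2}\le\tau_{\rm TV}(\epsilon)\le C\epsilon^{-1/2}\log^2(1/\epsilon),$$
$$c\,(\epsilon\log(1/\epsilon))^{-1/3}\le\tau_{\rm KL}(\epsilon)\le C\epsilon^{-2}\log^2(1/\epsilon).$$

These lower bounds apply to every algorithm that outputs a linear policy in task-independent features, however much data it has. The table summarizes the exponent of $d$.

| Rule | Values | Policies |
|---|---|---|
| TV | $\Theta(\epsilon^{-1})$ | $\tilde\Theta(\epsilon^{-1/2})$ |
| KL | $e^{(1+o(1))\rho/4\epsilon}$ | $\epsilon^{-\Theta(1)}$ |

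For KL, the exponent for policies is exponentially smaller than the exponent for values. We leave open its exact power of $\epsilon$, as well as matching upper bounds for large action sets.

### 5.2 Radius Misspecification

One might accept some extra conservatism and replace the KL ball by a larger set whose backups are exactly linear. The next result limits this approach.

**Theorem 5.3.** For every $\rho>0$ and $d\ge8$, there is a kernel $(P_x)$ with $d$ factors that has the following property. Let $\Gamma\ge1$, and let $\mathcal K_x$ be compact sets lying between the KL balls of radii $\rho$ and $\Gamma\rho$ around $P_x$. If the functions $x\mapsto\min_{P'\in\mathcal K_x}\mathbb E_{P'}V$, over all real $V$, span a space of dimension $D$, then
$$D\ge\frac1{64\Gamma^2}\exp\Big(\frac1{26}\sqrt{d/\Gamma}\Big).$$

Polynomial dimension therefore forces $\Gamma=\Omega(d/\log^2d)$. This covers every $D$-rectangular set, with any features and any factor sets.

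### 5.3 Beyond Worst-case Models

Exact linearity also fails outside our constructions.

**Proposition 5.1.** Let $P_1,\dots,P_M\in\Delta(Z)$ be distinct, each with at least three support points, and let $p_{\max}$ be their largest entry. For the KL rule and all $\rho\in(0,\log(1/p_{\max}))$ outside a discrete set, the vectors $(\sigma(P_i,V))_{i\le M}$ with $V:Z\to[0,1]$ span $\mathbb R^M$.

A linear class containing all KL backups thus needs one feature for each distinct row of this kind.

## A Details of the Motivating Example

Let $\delta=\min\{\rho,1-\rho\}/(m+1)$. Put $c_0=1/4$ and $c_l=(-1)^l/2$ for $l\ge1$, so that $\sum_{l\le J}c_l=(-1)^J/4$. The two sequences
$$v_l^\pm=\frac{l+1/2\pm c_l}{m+1},\qquad l=0,\dots,m,$$
are nondecreasing and lie in $[0,1]$.

For $J\in\{0,\dots,m\}$, let $P_J^\pm$ put mass $1-\rho-(J+1)\delta$ on the value $0$, mass $\delta$ on each $v^\pm_l$, and mass $\rho-(m-J)\delta$ on the value $1$. The TV adversary moves the top $\rho$ of the mass to $0$. Hence
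$$\sigma(P_J^\pm,V)=\delta\sum_{l\le J}v_l^\pm=\frac{\delta(J+1)^2}{2(m+1)}\pm\gamma(-1)^J.\tag{1}$$

**Proof of Proposition 3.1.** The initial state has reward zero and moves to a uniform $x$. At the second step, each factor leads to its own terminal state. The factors are as follows, where $j,j'\in[m]$ and $b,b'\in\{0,1\}$.

| Factor | Weight in $\phi(x,a)$ | Terminal reward |
|---|---|---|
| $(j,j',b,b')$ | $\delta/m$ if $(b,b')=(x_j,x_{j'})$, else $0$ | $by_j$ |
| $(l,\pm)$ | $\delta$ if $a=\pm$, else $0$ | $v_l^\pm$ |
| $\bot$ | $1-\rho-(m+1)\delta$ | $0$ |
| $\top$ | $\rho-m\delta$ | $1$ |

With $J=x\cdot y$, the terminal reward has law $P_J^\pm$.

Give the factor $(j,j',b,b')$ the second-step reward
$$1-\frac{m\,bb'y_jy_{j'}+2by_j}{2m+2}\in[0,1],$$
and give the other factors reward zero. Then $r_2(x,\pm)=m\delta-\delta(J^2+2J)/(2m+2)$. Adding (1) gives the formula for $Q_2^*$. In particular, $V_2^*$ is constant.

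Suppose a linear policy does not give the correct action a strictly higher score at some $x$. Then it loses at least $\gamma$ at $x$. At the first step the adversary can mix in $\delta_x$ with weight $\rho$, so $\operatorname{SubOpt}\ge\rho\gamma$.

Let $G$ be the set of $y$ for which some $w_y$ scores every state correctly. The matrix $(\chi(x,+)-\chi(x,-))^\top w_y$, with columns $y\in G$, has rank at most $D$ and signs $(-1)^{x\cdot y}$. This sign matrix has orthogonal columns, so its operator norm is $2^{m/2}$. Fact D.5(b) gives $D\ge\sqrt{|G|}$. ∎

## B Proof of Section 4

The pattern ensemble $(x,y)$, the space $\mathcal J_k$, the ratio $\lambda$, and the KL functions $\mu_\beta$, $G_\beta$ and $g$ are defined in Appendix D.

### B.1 Proof of Theorem 4.1

**Upper bound.** Given a task, choose $q$ of degree at most $k(\epsilon)$ within $\epsilon$ of $\sigma(\cdot,V)$. Then $\phi^\top\theta+q(\phi^\top\psi)$ is a polynomial in $\phi$ of degree at most $k(\epsilon)$. Since $\sum_i\phi_i=1$, it is a combination of monomials of degree exactly $k(\epsilon)$.

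**Lower bound.** First, $D_{\rm val}\ge d$ always holds. Take the $d$ vertices of the simplex as features, and take $V=0$. If $D<d$, some $u$ with $\lVert u\rVert_1=1$ is orthogonal to every $\chi^\top w$. One of $\theta=\mathbf 1[u>0]$ and $\theta=\mathbf 1[u<0]$ has $|u^\top\theta|\ge1/2>\epsilon$, which is a contradiction.

It remains to show that $E_k>\epsilon$ implies $D_{\rm val}(d,\epsilon)\ge cd^{k+1}$.

**Step 1: discretization.** Choose $Z$, $V$ and $\eta>0$ such that $\sigma(\cdot,V)$ is at distance at least $\epsilon+2\eta$ from all polynomials of degree at most $k$. Put $f(z)=\sigma(\operatorname{emp}(z),V)$ for $z\in Z^m$. By uniform continuity and Chebyshev's inequality, we can fix $m$ so that
$$|\mathbb E_{z\sim P^{\otimes m}}f(z)-\sigma(P,V)|\le\eta\quad\text{for all }P.$$
Fact D.1(a) then gives $\operatorname{dist}(f,\mathcal J_k)\ge\epsilon+\eta$.

**Step 2: lifting.** Let $n$ be the largest multiple of $|Z|$ with $mn\le d$. Index $mn$ factors by $(j,i)\in[m]\times[n]$. For $x\in[n]^m$, let $\phi(x)$ be uniform on $\{(j,x_j):j\in[m]\}$.

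Task $y$ has $\theta=0$ and $\psi_{(j,i)}=\delta_{y_j(i)}$, so its backup is $f(y(x))$. Let $M_y=\chi^\top w_y$ approximate this backup within $\epsilon$. Then $|M_y|\le2$, and $A(z)=\mathbb E[M_y(x)\mid y(x)=z]$ is within $\epsilon$ of $f$. By Lemma D.1(b),
$$\eta\le\operatorname{dist}(A,\mathcal J_k)\le2\sqrt{D\lambda^{k+1}}.$$
Since $\lambda=O(1/d)$, the claim follows. ∎

### B.2 Proof of Corollary 4.1

By Theorem 4.1, the two growth conditions are equivalent to $k(0)<\infty$ and $k(0)=1$ respectively. This proves part 1.

The condition $k(0)=1$ says that $\sigma(\cdot,V)$ is affine for every $V:Z\to[0,1]$. By shifting and scaling, this extends to every real $V$. Support functions determine compact convex sets and are additive under Minkowski sums. So the condition is equivalent to the identity in part 2. ∎

### B.3 Proof of Theorem 4.2

**TV.** With $v_*=\min_ZV$,
$$\sigma(P,V)=v_*+\int_{v_*}^1(P(V>t)-\rho)_+\,dt.\tag{2}$$
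Hence $E_k$ is at most the best degree-$k$ error for $(p-\rho)_+$ on $[0,1]$. A $\{0,1\}$-valued $V$ on two states gives equality.

Put $u=2p-1$ and $a=2\rho-1$. Then $(p-\rho)_+$ equals $|u-a|/4$ plus an affine function. For $|a|<1$, the best degree-$k$ error for $|u-a|$ on $[-1,1]$ is asymptotic to $c_B\sqrt{1-a^2}/k$ (Bernstein, 1938). The claim follows.

**KL, lower bound.** For a $\{0,1\}$-valued $V$ with $P(V=0)=p$, we have $\sigma=1-g(p)$. A best approximating polynomial is bounded by $2$, so it is $4k^2$-Lipschitz by Fact D.2. Compare $0$ with $p=(k\log k)^{-2}$ and use Lemma D.3. For large $k$,
$$2E_k\ge g(p)-4k^2p\ge\frac{\rho}{2\log(k\log k)}-\frac4{\log^2k}.$$

**KL, upper bound.** Let $k$ be large. Set $\ell=\lceil\log^2k\rceil$ and $t=\lfloor k/\ell\rfloor$, and define $\beta_0$ by $e^{1/(2\beta_0)}=k/\log^5k$.

Round $V$ up to $\{1/\ell,2/\ell,\dots,1\}$, which changes $\sigma$ by at most $1/\ell$. Let $p_j=P(V=j/\ell)$. For $u\in[0,1]^\ell$, define
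$$h(u)=\max_{\beta_0\le\beta\le1/\rho}\Big\{-\beta\log\max\Big(\sum_ju_je^{-j/(\ell\beta)},\,e^{-1/\beta}\Big)-\beta\rho\Big\}.$$
By (3), $\sigma-\rho\beta_0\le h(p)\le\sigma$.

The square root of the inner sum is $1$-Lipschitz in the vector $\sqrt u$ for the Euclidean norm. After clipping, it is at least $e^{-1/(2\beta_0)}$. Therefore
$$|h(u)-h(p)|\le\frac2\rho\,e^{1/(2\beta_0)}\lVert\sqrt u-\sqrt p\rVert_2 .$$

Write $p_j=\sin^2(\vartheta_j/2)$. Put $\hat p_j=\sin^2((\vartheta_j+\xi_j)/2)$, where the $\xi_j$ are independent variables from Fact D.3 with degree $t$. Then $\mathbb Eh(\hat p)$ is a polynomial of degree at most $t$ in each $p_j$. So it has total degree at most $k$ in $P$. Since $|\sqrt{\hat p_j}-\sqrt{p_j}|\le|\xi_j|/2$,
$$|\mathbb Eh(\hat p)-h(p)|=O\big(e^{1/(2\beta_0)}\sqrt\ell/t\big)=O(\log^{-2}k).$$
Adding the constant $\rho\beta_0/2$ to this polynomial gives
$$E_k\le\frac{\rho\beta_0}2+O(\log^{-2}k)=(1+o(1))\frac{\rho}{4\log k}.\qquad∎$$

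### B.4 Proof of Proposition 4.1

Expanding $(\sum_i\phi_i\psi_i)^{\otimes k}$ and using convexity of the sets gives
$$\mathcal U^{(k)}(\phi^\top\psi)=\sum_{I\in[d]^k}\phi_{i_1}\cdots\phi_{i_k}\mathcal K_I,\qquad\mathcal K_I=\sum_z\prod_j\psi_{i_j}(z_j)\,\mathcal U(\operatorname{emp}(z)).$$

Let $\hat P$ be the empirical distribution of $k$ samples from $P$, so that $\sigma^{(k)}=\mathbb E\sigma(\hat P,V)$. For KL, $\sigma$ is convex in $P$, and Jensen's inequality gives $\sigma^{(k)}\ge\sigma$.

Put $W=\int_0^1|\hat P(V\le t)-P(V\le t)|\,dt$, so that $\mathbb EW\le k^{-1/2}$. Integration by parts gives $|\mu_\beta(\hat P)-\mu_\beta(P)|\le W/\beta$. Since $\mu_\beta\ge e^{-1/\beta}$, it follows that $|G_\beta(\hat P)-G_\beta(P)|\le e^{1/\beta}W$. By (3),
$$\sigma(\hat P,V)\le\sigma(P,V)+\rho\beta_0+e^{1/\beta_0}W\quad\text{for every }\beta_0>0.$$
Take $\beta_0=4/\log k$ and take expectations. ∎

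### B.5 Proof of Theorem 4.3

Use the pattern ensemble with $Z=\{0,1\}$, $n=4$ and $m=\lfloor d/4\rfloor\ge d/8$. Then $\lambda=1/3$.

The MDP has one action. Its first step has the states $x\in[4]^m$, with features as in Appendix B.1, and $d$ further states whose features are the vertices of the simplex. Factor $i$ leads to an absorbing state whose feature is the $i$-th vertex. The initial distribution is the equal mixture of the uniform distributions on the two groups of first-step states. At every step each vertex has probability at least $1/(2d)$, which proves the eigenvalue bound.

The absorbing state of factor $(j,i)$ pays $1-y_j(i)$ per step, and all other rewards are zero. The KL adversary cannot alter deterministic transitions. Thus
$$Q_1^*(x)=(H-1)f(y(x)),\qquad f(z)=1-g\Big(\frac1m\sum_jz_j\Big).$$

Let $k=\lfloor\sqrt{\gamma m/40}\rfloor$. Lemmas D.2 and D.3, applied to $1-f$, give $\operatorname{dist}(f,\mathcal J_k)\ge\gamma/4$. By duality, there is $\Psi\perp\mathcal J_k$ with $\mathbb E|\Psi|=1$ and $\mathbb E[f\Psi]\ge\gamma/4$.

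Restrict $L$ to $[4]^m$, and suppose $M\in L$ is within $\gamma/8$ of $f\circ y$. Since $y(x)$ is uniform for each fixed $y$,
$$\gamma/4\le\langle f\circ y,\Psi\circ y\rangle\le\gamma/8+2\lVert\Pi_L(\Psi\circ y)\rVert_2 .$$
By Lemma D.1(a) and Markov's inequality, this has probability at most $256\gamma^{-2}D\,3^{-(k+1)}$. Finally, $k+1\ge\sqrt{\gamma d}/18$. ∎

## C Proof of Section 5

### C.1 Proof of Theorem 5.1

**Upper bound.** The law $R=\sum_i\phi_i\operatorname{Bern}(\theta_i)\otimes\psi_i$ is linear in $\phi$, and $Q=F(R)$. Let $\chi(s,+)$ list the monomials of degree at most $\tau(\epsilon)$ in $(\phi(s,+),\phi(s,-))$, and let $\chi(s,-)=0$. The polynomial in Definition 5.1 supplies $w$.

**Lower bound.** Put $k=t-1$, and fix $Z$ and $V$ for which degree $k$ fails at accuracy $\epsilon'$. Let $\Omega=\Delta(Y)^2$ and $O=\{\omega\in\Omega:|\operatorname{gap}(\omega)|>\epsilon\}$. We regard polynomials as functions on $\Omega$, with the sup norm $\lVert\cdot\rVert$.

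**Step 1: no nonzero $q$ of degree at most $k$ has $q\cdot\operatorname{gap}\ge0$ on $O$.** Suppose such a $q$ exists. By uniform continuity, choose $\eta\in(0,1)$ such that replacing $\omega$ by $(1-\eta)\omega+\eta\omega'$ always changes the gap by less than $\epsilon'-\epsilon$. With $\omega'$ uniform on $\Omega$, put
$$\tilde q(\omega)=\mathbb E\,q((1-\eta)\omega+\eta\omega').$$
If $\operatorname{gap}(\omega)>\epsilon'$, the integrand is nonnegative. It is also a nonzero polynomial in $\omega'$, so $\tilde q(\omega)>0$. The negative case is symmetric. Since $\deg\tilde q\le k$, this contradicts the choice of $Z$ and $V$.

**Step 2: a finite certificate.** By Step 1, each $q$ of degree at most $k$ and norm one has $q\cdot\operatorname{gap}<0$ at some rational point of the relatively open set $O$. By compactness, finitely many points serve all such $q$.

Let $m>k$ be a common denominator of these points. Let $O_m$ be the set of points of $O$ that are pairs of empirical distributions of $m$ samples. Compactness gives $c_0>0$ such that
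$$\max_{\omega\in O_m}\big(-\operatorname{sign}(\operatorname{gap}(\omega))\,q(\omega)\big)\ge c_0\lVert q\rVert\quad\text{whenever }\deg q\le k.\tag{$*$}$$

**Step 3: the instance.** Use the pattern ensemble with alphabet $Y$ and $2m$ blocks, where $n$ is the largest multiple of $|Y|$ with $2mn\le d$. Let $\phi(x,+)$ be uniform on $\{(j,x_j):j\le m\}$, and let $\phi(x,-)$ be uniform on $\{(j,x_j):j>m\}$.

In task $y$, the symbol $y_j(i)$ specifies the reward and the deterministic successor of factor $(j,i)$. Then $Q(x,+)-Q(x,-)=\operatorname{gap}(\omega)$, where $\omega$ is the pair of empirical distributions of the two halves of $y(x)$.

Suppose $D$ features suffice, and put $u_x=\chi(x,+)-\chi(x,-)$. Then $u_x^\top w_y$ has the strict sign of the gap whenever $\omega\in O_m$. Every $\omega\in O_m$ occurs for every $y$, so $w_y\ne0$.

We may assume $D\le n^{2m}$, since otherwise we are done. Perturb the $u_x$ into general position while keeping the finitely many strict signs. Apply the map $T$ of Fact D.5(a) to the $u_x$, apply $T^{-\top}$ to the $w_y$, and normalize all vectors. The resulting inner products $M_y(x)$ have the same signs when $\omega\in O_m$, and
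$$|M|\le1,\qquad\mathbb EM^2=1/D.$$

**Step 4: two moments.** Put $a=\lambda^{(k+1)/2}$. By Lemma D.1(b) and Fact D.1(b), $\mathbb E[M\mid\omega]$ is within $a$ of a polynomial $q_1$ of degree at most $k$. This conditional mean has the correct sign on $O_m$, so $(*)$ gives $\lVert q_1\rVert\le a/c_0$. Therefore, on $O_m$,
$$\mathbb E[M^2\mid\omega]\le\mathbb E\big[\,|M|\,\big|\,\omega\big]=\big|\mathbb E[M\mid\omega]\big|\le a(1+1/c_0).$$

The functions $M_y^2$ lie in a space of dimension at most $D^2$, and $\mathbb EM^4\le1/D$. The same two results show that $\mathbb E[M^2\mid\omega]$ is within $a\sqrt D$ of a polynomial $q_2$ of degree at most $k$. Thus $|q_2|=O(a\sqrt D)$ on $O_m$, and $(*)$ extends this bound to all of $\Omega$.

Averaging over $\omega$ gives $1/D=O(a\sqrt D)$. Hence $D=\Omega(\lambda^{-(k+1)/3})=\Omega(d^{t/3})$. ∎

### C.2 Proof of Theorem 5.2

**TV, lower bound.** The pair $(P_J^+,P_J^-)$ from Appendix A, with zero reward bits, is affine in $J$. By (1), its gap is $2\gamma(-1)^J$. If $2\gamma>\epsilon$, a valid polynomial changes sign $m$ times along this line, so $\tau(\epsilon)\ge m$. We may take $m=\Theta(\epsilon^{-1/2})$.

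**TV, upper bound.** As in Beigel et al. (1995), we build a rational approximation and clear denominators. Let $u(t)=P(V>t)-\rho$, which is nonincreasing in $t$ and affine in $P$. Split $[v_*,1]$ into $\ell=\lceil\epsilon^{-1/2}\rceil$ equal cells $[t_{j-1},t_j]$.

Let $s$ be the function from Fact D.4, and put $s_j=s(u(t_j))$. With $\xi$ from Fact D.3 of degree $\ell$, define $\alpha(\cos\vartheta)=\Pr[\cos(\vartheta+\xi)>0]$. This is a polynomial of degree at most $\ell$ with values in $[0,1]$ on $[-1,1]$, and
$$|u|\,\big|\alpha(u)-\mathbf 1[u>0]\big|\le|u|\Pr[|\xi|\ge|u|]=O(1/\ell).$$

In cell $j$, replace $u(t)_+$ in (2) by $u(t)I(t)$, where
$$I(t)=s_j+(1-s_j)\,s_{j-1}\,\alpha(u(t))\in[0,1].$$
There are three cases.

- If $|u(t)|<\epsilon$, the error is at most $\epsilon$.
- If $u(t)\ge\epsilon$, then $s_{j-1}\ge1-\epsilon$, so $1-I\le\min\{1-s_j,\ \epsilon+1-\alpha\}$. The error is at most $\epsilon$ unless $u(t_{j-1})\ge\epsilon>u(t_j)$. That happens in at most one cell, where the error is $\epsilon+O(1/\ell)$.
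- If $u(t)\le-\epsilon$, then $s_j\le\epsilon$, so $I\le\epsilon+\min\{s_{j-1},\alpha\}$. The error is at most $2\epsilon$ unless $u(t_{j-1})>-\epsilon\ge u(t_j)$. That also happens in at most one cell, where the error is $\epsilon+O(1/\ell)$.

The integrated error is $2\epsilon+O(\ell^{-2})=O(\epsilon)$. The product of the denominators of $s_0,\dots,s_\ell$ is a positive common denominator. So the approximation is rational of degree $O(\ell\log^2(1/\epsilon))$. Substitute it for both actions in the gap, clear denominators, and rescale $\epsilon$.

**KL, upper bound.** For $\kappa\ge1$, let $J=\lceil\kappa/\rho\rceil$ and
$$S(P)=\sum_{j=1}^Je^{\kappa G_{j/\kappa}(P)}=\sum_{j=1}^Je^{-j\rho}\mu_{j/\kappa}(P)^{-j}.$$
This function is rational of degree at most $J^2$, with a positive denominator. By (3), $e^{\kappa\sigma-\rho}\le S\le Je^{\kappa\sigma}$.

Let $T(r)$ be the Taylor polynomial of $e^{\kappa r}$ of degree $\lceil2\kappa\rceil$. Markov's inequality for a Poisson variable gives $e^{\kappa r}/2\le T(r)\le e^{\kappa r}$ on $[0,1]$.

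Let $r,r'$ be the mean rewards of the two actions. Then $T(r)S(R_Z)-T(r')S(R_Z')$ has the sign of the gap whenever $|\operatorname{gap}|>(\rho+\log(2J))/\kappa$. Take $\kappa=O(\epsilon^{-1}\log(1/\epsilon))$ and clear denominators.

**KL, lower bound.** Take two next states with values $0$ and $1$. Let the first action have reward zero and reach value $0$ with probability $p$. Let the second have mean reward $1-u$ and reach value $0$ surely. The gap is $u-g(p)$.

A valid polynomial of degree $t$ restricts to a nonzero polynomial
$$q(p,u)=\sum_{i=0}^tp^ic_i(u),\qquad\deg c_i\le t.$$
Put $a_i=\max_{[0,1]}|c_i|$, $\ell=(t+1)\log(8/\epsilon)$ and $L_0=3(t+1)\ell$. Write $p=e^{-L}$.

The upper envelope of the lines $L\mapsto\log a_i-iL$ has at most $t+1$ pieces. So one index $i$ is maximal throughout some interval $[L_1-\ell,L_1+2\ell]\subseteq[L_0,2L_0]$. For $L\in[L_1,L_1+\ell]$ we then have $a_jp^j\le a_ip^ie^{-|j-i|\ell}$ for all $j$. Summing over $j\neq i$ gives
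$$|p^{-i}q(p,u)-c_i(u)|\le4a_ie^{-\ell}.$$

Let $p_1=e^{-L_1}$ and $p_2=e^{-L_1-\ell}$, and suppose $g(p_1)-g(p_2)>3\epsilon$. Then $q(p_1,u)<0<q(p_2,u)$ on an interval of length $\epsilon$, so $|c_i|\le4a_ie^{-\ell}$ there. Fact D.2 gives $1\le4(4/\epsilon)^te^{-\ell}<1$, a contradiction. Thus $g(p_1)-g(p_2)\le3\epsilon$.

For small $\epsilon$ and $L\ge L_0$, Lemma D.3 gives $2p\le g\le1/2$ and $g\ge\rho/L$. Differentiating $\operatorname{kl}(g\Vert p)=\rho$ yields
$$-\frac{dg}{dL}=\frac{g-p}{(1-p)\log\frac{g(1-p)}{p(1-g)}}\ge\frac{\rho}{2L^2}.$$
Therefore $3\epsilon\ge\rho\ell/(8L_0^2)$. Equivalently, $(t+1)^3\ge\rho/(216\,\epsilon\log(8/\epsilon))$. ∎

### C.3 Proof of Theorem 5.3

Use the binary pattern ensemble with $n=4$ and $m=\lfloor(d-1)/4\rfloor\ge d/8$. By Lemma D.3, choose $\eta\in(0,1)$ with $g_\rho(\eta/m)\ge g_\rho(\eta)/2$. Let $P_x$ put mass $\eta/m$ on each state $(j,x_j)$ and mass $1-\eta$ on one extra state. This kernel uses at most $d$ deterministic factors.

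Define
$$M_y(x)=\frac{\max_{P'\in\mathcal K_x}P'(\{(j,i):y_j(i)=1\})}{g_{\Gamma\rho}(\eta)}.$$
These functions lie in the given $D$-dimensional space, because a maximum for $V$ is minus a minimum for $-V$.

The outer ball gives $0\le M\le1$, and it gives $M_y(x)=0$ when $y(x)=0$. When $y(x)\neq0$, the inner ball and Lemma D.3 give $M_y(x)\ge1/(2\Gamma)$.

Apply Lemmas D.2 and D.1(b) to $A(z)=\mathbb E[M_y(x)\mid y(x)=z]$, with $k=\lfloor\sqrt{m/(80\Gamma)}\rfloor$. We obtain
$$\frac1{8\Gamma}\le\sqrt{D\,3^{-(k+1)}}.$$
Since $k+1\ge\sqrt{d/\Gamma}/26$, the claim follows. ∎

### C.4 Proof of Proposition 5.1

The quadratic form $q_i(V)=\operatorname{Var}_{P_i}V$ is positive semidefinite of rank at least two, so it is irreducible over $\mathbb R$. Its off-diagonal entries are $-P_i(z)P_i(z')$. With at least three support points, these entries determine $P_i$ even when they are known only up to a common factor. So the $q_i$ are pairwise non-associate primes of $\mathbb R[V]$.

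By Kummer theory, the field generated by the $\sqrt{q_i}$ over $\mathbb R(V)$ has an automorphism that flips the sign of any one of them and fixes the others. Hence they are linearly independent on every open set. Choose $V_1,\dots,V_M\in(0,1)^Z$, each with distinct entries, such that the matrix $(\sqrt{q_i(V_j)})$ is invertible.

Take $P=P_i$, a function $V$ with distinct entries, and $0<\rho<\log(1/p_{\max})$. The worst-case distribution is the tilt $P^t\propto Pe^{-tV}$, where $t>0$ solves $D_{\rm KL}(P^t\Vert P)=\rho$. The left side has derivative $t\operatorname{Var}_{P^t}V>0$. So $\sigma$ is analytic in $\rho$, and as $\rho\to0$,
$$\sigma(P,V)=\mathbb E_PV-\sqrt{2\rho\operatorname{Var}_PV}+O(\rho).$$

The matrix with entries
$$\sigma(P_i,V_j)+\sigma(P_i,1-V_j)-\sigma(P_i,1)=-2\sqrt{2\rho\,q_i(V_j)}+O(\rho)$$
is therefore invertible for small $\rho$. Its determinant is analytic, so its zeros are discrete. Its columns lie in the span in question. ∎

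## D Auxiliary Lemmas

**The pattern ensemble.** Let $|Z|=b\ge2$, let $n$ be a multiple of $b$, and put $\lambda=(b-1)/(n-1)$. Draw $x$ uniformly from $[n]^m$. Independently draw $y_1,\dots,y_m$, each uniformly among the maps $[n]\to Z$ that take every value $n/b$ times. Write $y(x)=(y_1(x_1),\dots,y_m(x_m))$. For each fixed $y$, this vector is uniform on $Z^m$.

Let $\mathcal J_k$ be the span of the functions on $Z^m$ that depend on at most $k$ coordinates. The distance $\operatorname{dist}$ is in the sup norm. Inner products use uniform probability measures.

**Lemma D.1.** Let $L$ be a space of real functions on $[n]^m$ of dimension at most $D$, and let $\Pi_L$ be the orthogonal projection onto it.

(a) If $\Psi\perp\mathcal J_k$ and $\mathbb E|\Psi|\le1$, then $\mathbb E_y\lVert\Pi_L(\Psi\circ y)\rVert_2^2\le D\lambda^{k+1}$.

(b) If $M_y\in L$ for every $y$, and $A(z)=\mathbb E[M_y(x)\mid y(x)=z]$, then
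$$\operatorname{dist}(A,\mathcal J_k)\le\sqrt{\mathbb E[M^2]\,D\lambda^{k+1}}.$$

*Proof.* Identify $Z$ with $\mathbb Z_b$, and let $e_a$ be its characters. Since $y_j$ is balanced, $\mathbb E[e_a(y_j(i))\overline{e_{a'}(y_j(i'))}]$ equals $0$ if $a\ne a'$, and equals $1$ if $a=a'=0$. If $a=a'\ne0$, it equals
$$\kappa(i,i')=\frac{n\mathbf 1[i=i']-1}{n-1}.$$
Expanding $\Psi$ in characters gives
$$K(x,x'):=\mathbb E_y[\Psi(y(x))\Psi(y(x'))]=\sum_{T\subseteq[m]}c_T\prod_{j\in T}\kappa(x_j,x_j'),$$
where $c_T=\sum_{\operatorname{supp}\alpha=T}|\hat\Psi(\alpha)|^2$. We have $c_T=0$ for $|T|\le k$. Since $|\hat\Psi|\le1$, we also have $c_T\le(b-1)^{|T|}$.

As an integral operator, $\kappa$ is $1/(n-1)$ times the projection onto mean-zero functions. The constant kernel is the projection onto constants. So $K$ is a combination of mutually orthogonal projections with coefficients $c_T(n-1)^{-|T|}\le\lambda^{k+1}$.

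For a unit vector $u$, it follows that $\mathbb E_y\langle u,\Psi\circ y\rangle^2=\langle u,Ku\rangle\le\lambda^{k+1}$. Summing over an orthonormal basis of $L$ proves (a).

By duality, $\operatorname{dist}(A,\mathcal J_k)=\mathbb E[A\Psi]$ for some $\Psi$ as in (a). This equals $\mathbb E_y\langle M_y,\Pi_L(\Psi\circ y)\rangle$, and Cauchy–Schwarz proves (b). ∎

The next lemma is the argument of Nisan & Szegedy (1994) for the OR function.

**Lemma D.2.** Let $A:\{0,1\}^m\to[0,1]$ satisfy $A(0)=0$ and $A(z)\ge\gamma$ for $z\ne0$. If $k\le\sqrt{\gamma m/40}$, then $\operatorname{dist}(A,\mathcal J_k)\ge\gamma/4$.

*Proof.* Let $h\in\mathcal J_k$ attain the distance $\eta\le1$. Let $q(p)$ be its mean under independent $\operatorname{Bern}(p)$ coordinates. Then $\deg q\le k$, $|q|\le2$, $q(0)\le\eta$ and $q(1/m)\ge0.6\gamma-\eta$. Fact D.2 gives $0.6\gamma-2\eta\le4k^2/m\le0.1\gamma$. ∎

**The KL rule.** Let $\mu_\beta(P)=\mathbb E_Pe^{-V/\beta}$ and $G_\beta(P)=-\beta\log\mu_\beta(P)-\beta\rho$. Duality gives $\sigma=\sup_{\beta>0}G_\beta$ (Hu & Hong, 2013). For $V:Z\to[0,1]$, the function $-\beta\log\mu_\beta$ is nondecreasing in $\beta$ and lies in $[0,1]$. Hence
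$$\sigma=\sup_{0<\beta\le1/\rho}G_\beta,\qquad G_{\beta'}\ge G_\beta-\rho(\beta'-\beta)\quad\text{for }\beta'\ge\beta.\tag{3}$$

Let $\operatorname{kl}$ be the binary KL divergence, and put $g(p)=g_\rho(p)=\max\{q:\operatorname{kl}(q\Vert p)\le\rho\}$. This is the largest probability that the KL ball assigns to an event of nominal probability $p$. It is nondecreasing, and $g(0)=0$.

**Lemma D.3.** For $p\in(0,1)$, $g(p)\ge\min\{1,\rho/\log(1/p)\}$. As $p\to0$, $g(p)\sim\rho/\log(1/p)$. For $\Gamma\ge1$, $g_{\Gamma\rho}\le\Gamma g_\rho$.

*Proof.* Let $\operatorname{Ent}$ be the binary entropy. For $q\ge p$,
$$q\log(1/p)-\operatorname{Ent}(q)\le\operatorname{kl}(q\Vert p)\le q\log(1/p).$$
The right inequality and $g(p)\ge p$ give the first claim. The left inequality gives $g(p)\to0$, and then $g(p)\log(1/p)\le\rho+o(1)$. Finally, if $q$ is feasible at radius $\Gamma\rho$, convexity makes $p+(q-p)/\Gamma\ge q/\Gamma$ feasible at radius $\rho$. ∎

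We also use the following known results.

**Fact D.1** (Symmetrization; Minsky & Papert, 1969)**.** Let $h\in\mathcal J_k$.

(a) $\mathbb E_{z\sim P^{\otimes m}}h(z)$ is a polynomial of degree at most $k$ in $P$.

(b) Split the coordinates into groups. The average of $h$ over all $z$ with prescribed empirical distributions in the groups is a polynomial of degree at most $k$ in those distributions.

For the indicator that fixes $k$ coordinates, these averages are a monomial and a normalized product of falling factorials of the counts, respectively.

**Fact D.2** (Markov and Chebyshev; see DeVore & Lorentz, 1993)**.** If $\deg q\le k$, then $\max_{[0,1]}|q'|\le2k^2\max_{[0,1]}|q|$. For every interval $I\subseteq[0,1]$, $\max_{[0,1]}|q|\le(4/|I|)^k\max_I|q|$.

**Fact D.3** (Jackson kernel; see DeVore & Lorentz, 1993)**.** For each integer $t\ge1$, there is a random $\xi\in[-\pi,\pi]$ with $\mathbb E\xi^2=O(t^{-2})$ whose density is an even trigonometric polynomial of degree at most $t$. Consequently, for bounded measurable $h$, $\mathbb Eh(\cos(\vartheta+\xi))$ is a polynomial of degree at most $t$ in $\cos\vartheta$. With independent copies of $\xi$, the same holds in each of several variables.

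**Fact D.4** (Newman, 1964)**.** For $n\ge5$, the polynomial $W(u)=\prod_{i=0}^{n-1}(u+e^{-i/\sqrt n})$ satisfies $|W(-u)/W(u)|\le e^{-\sqrt n}$ on $[e^{-\sqrt n},1]$. Take $n=\max\{5,\lceil\log^2(1/\epsilon)\rceil\}$ and
$$s(u)=\frac{W(u)^2}{W(u)^2+W(-u)^2}.$$
Then $s$ has a positive denominator and values in $[0,1]$. It is within $\epsilon$ of $\mathbf 1[u>0]$ for $\epsilon\le|u|\le1$.

**Fact D.5** (Forster, 2002)**.**

(a) Suppose a finite family of at least $D$ vectors $u_x\in\mathbb R^D$ has every $D$ of its members linearly independent. Then there is an invertible $T$ such that the unit vectors $Tu_x/\lVert Tu_x\rVert$ have average outer product $I/D$.

(b) Every real matrix with the strict sign pattern $S\in\{\pm1\}^{X\times X'}$ has rank at least $\sqrt{|X||X'|}/\lVert S\rVert_{\rm op}$.
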